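# With $t$-wise Independent Factors, $2t-3$ Is the Sharp Moment Threshold for Identifying the Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohe and Zeng showed that Varimax recovers factors that are leptokurtic and mutually independent. This paper asks how much of that independence can be given up. Suppose only that every $t\ge3$ of the factors are independent. We show that the rotation is identified if each factor has a non-Gaussian moment of order at most $2t-3$. This order is sharp for every $t$. Any density that is uniformly close in ratio to the Gaussian, and shares its first $2t-3$ moments, is the marginal of a $t$-wise independent vector whose law is invariant under a Hadamard rotation. For $t=3$, closeness to the Gaussian is not needed. Among symmetric smooth densities with monotone tails, such a vector exists exactly when a light-tail condition holds. There is also an explicit example with 64 factors, each equal to zero with probability $7/8$. Thus leptokurtosis identifies the rotation under four-wise independence, while under three-wise independence there are sparse models in which every estimator fails.

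---

Thurstone (1947) judged a factor rotation by plotting the factors two at a time and looking for streaks along the axes. Rohe and Zeng (2020) gave this practice a statistical foundation. They observe a matrix $A$ with $\mathbb E(A\mid Z,Y)=ZBY^T$, where the rows of $Z\in\mathbb R^{n\times k}$ are independent copies of a factor vector $X$. Under tail and signal conditions, they prove that principal components with the Varimax rotation (Kaiser, 1958) estimate $Z$. Their identifying assumption is that the coordinates of $X$ are mutually independent with kurtosis above three. Behind it stands Maxwell's theorem that only Gaussian vectors are both independent and rotationally invariant.

Mutual independence constrains all $k$ factors at once, but a plot displays only two or three. It is natural to ask what survives when independence holds only in small groups.

**Definition 1.** A random vector is **$t$-wise independent** if any $t$ or fewer of its coordinates are independent. Let $\mu$ be a law with mean zero and variance one. We say that $t$-wise independence **identifies the rotation for $\mu$** if the following holds in every dimension $k$. Whenever the coordinates of $X$ have law $\mu$, $R$ is orthogonal, and both $X$ and $RX$ are $t$-wise independent, $R$ is a signed permutation.

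Under $t$-wise independence, the cumulant tensors of order at most $t$ are diagonal. So a non-Gaussian moment of order at most $t$ identifies the rotation (Mesters and Zwiernik, 2024, Theorem 5.3). One might guess that $t$ is the limit, or else that any non-Gaussian law will do, as under mutual independence (Comon, 1994). The correct limit is $2t-3$.

Section 1 gives the sparse example. Section 2 states the threshold and its converse. Section 3 removes the closeness assumption from the converse when $t=3$, the case that matters for Varimax. Section 4 derives a lower bound for all estimators and discusses earlier work. The proofs are in the appendices.

**Key Notation.** Factors have mean zero and variance one. $\mathcal P(k)$ is the set of signed permutation matrices, $\kappa_m$ is the $m$th cumulant, and $\|\cdot\|_{2\to\infty}$ is the largest row norm. The $N(0,s^2)$ density is $\gamma_s$, and $\gamma=\gamma_1$. The restriction of a vector $z$ to a set $S$ of coordinates is $z_S$.

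## 1. A rotation that leaves sparse factors unchanged

One matrix serves for every construction below. Let $q=2^r$ and $k=q^2$. Index the factors by $v=(a,b)\in E=\mathbb F_2^r\times\mathbb F_2^r$, put $Q(a,b)=a\cdot b$, and define
$$H_{vw}=(-1)^{Q(v+w)}/\sqrt k .$$
This classical Hadamard matrix is symmetric and orthogonal. If $X$ has identity covariance, then each coordinate of $HX$ has correlation $\pm k^{-1/2}$ with each coordinate of $X$. No rotation mixes the factors more evenly.

**Proposition 1.1.** *Let $\mu$ be symmetric and finitely supported, with $\mu\{-x,x\}$ a multiple of $1/q$ for every $x\ge0$. Then there is a three-wise independent $X\in\mathbb R^{q^2}$ with marginals $\mu$ such that $HX\stackrel d=X$.*

For example, let $q=8$, and let $\mu$ put mass $7/8$ at zero and $1/16$ at each of $\pm\sqrt8$. These 64 factors have kurtosis 8 and satisfy the sparsity condition $\mathbb P(X_i=0)>5/6$ of Rohe and Zeng. Every plot of two or three of them has exactly the distribution it would have under mutual independence. The same is true after rotating by $H$.

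## 2. The moment threshold

> A non-Gaussian moment of order at most $2t-3$ identifies the rotation. Near the Gaussian law, no other feature of a common marginal does.

**Theorem 2.1.** *Let $t\ge3$, and let $X$ be $t$-wise independent with $2t-3$ finite moments. Suppose that every coordinate, with at most one exception, differs from $N(0,1)$ in some moment of order at most $2t-3$. If $R$ is orthogonal and $RX$ is $t$-wise independent, then $R\in\mathcal P(k)$.*

The proof computes a joint cumulant of $X_i$ and $(RX)_a$ in both bases. Each of the two variables may appear up to $t-1$ times, which is why the threshold is near $2t$. The converse must show that no other identity between the two bases constrains the marginals.

**Theorem 2.2.** *Let $t\ge3$ and $k=4^r$ with $r\ge t$. There is an $\eta=\eta(t,k)>0$ with the following property. If $\mu$ has a density $f$ with $|f/\gamma-1|\le\eta$, and its first $2t-3$ moments are those of $N(0,1)$, then there is a $t$-wise independent $X\in\mathbb R^k$ with marginals $\mu$ such that $HX\stackrel d=X$.*

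Together, the theorems determine how much independence is needed.

**Corollary 2.1.** *For each $m\ge4$ there is an $\eta_m>0$ such that the following holds. If $|f/\gamma-1|\le\eta_m$ and the first non-Gaussian moment of $\mu$ has order $m$, then $t$-wise independence identifies the rotation for $\mu$ if and only if $t\ge(m+3)/2$.*

Such laws exist for every $m$: add to $\gamma$ a small multiple of the Legendre polynomial of degree $m$, restricted to $[-1,1]$.

**Remark 2.1** [Where the threshold comes from]. Say that a function has *order at most $t$* if it is a sum of functions of at most $t$ coordinates. A function that has order at most $t$ in both bases has its expectation prescribed twice, and the two values must agree. Appendix C shows that such functions are polynomials of degree at most $2t$. An argument with binary codes then shows that the cumulants of orders $2t-2$, $2t-1$ and $2t$ contribute equally to both values.

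## 3. Three-wise independence far from the Gaussian

> For symmetric smooth factors, only the far tails decide whether three-wise independence identifies the rotation. Kurtosis plays no part.

**Assumption 1.** The density $f$ of $\mu$ is even, positive, infinitely differentiable, and nonincreasing for large $x$. For each $j$ there is a $K_j$ with $|f^{(j)}(x)|\le K_j(1+|x|)^jf(x)$.

Write $\tau(x)=\mu\{y:|y|>x\}$.

**Theorem 3.1.** *Under Assumption 1, the following are equivalent.*

1. *Three-wise independence does not identify the rotation for $\mu$.*
2. *For some $c\in(0,1)$, $\tau(x)\le\tau(cx)^2$ for all large $x$.*
3. *For every sufficiently large $k=4^r$, there is a three-wise independent $X\in\mathbb R^k$ with marginals $\mu$ such that $HX\stackrel d=X$.*

Assumption 1 and condition 2 hold for the logistic law, the hyperbolic secant law, and every symmetric finite mixture of nondegenerate Gaussians. This includes spike-and-slab laws with arbitrarily large kurtosis. Student laws with finite variance satisfy Assumption 1 but violate condition 2.

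## 4. Consequences for factor models

### 4.1 The semi-parametric factor model

The population Varimax objective depends only on moments of order at most four. Hence the population result of Rohe and Zeng (2020, Theorem 3.1) holds for four-wise independent leptokurtic factors. The next corollary shows that four cannot be lowered to three, whatever the estimator and however small the noise.

**Corollary 4.1.** *Fix $k\ge16$. Let the rows of $Z$ be independent copies of a vector $X$ from Proposition 1.1, Theorem 2.2 or Theorem 3.1, independent of $Y$. Suppose that the conditional law of $A$ depends only on $ZBY^T$. For any $B_0$ and any estimator $\widehat Z$, at least one of the models $B=B_0$ and $B=HB_0$ has*
$$\mathbb P\Big(\min_{P\in\mathcal P(k)}\|\widehat Z-ZP\|_{2\to\infty}\ge\sqrt k/2\Big)\ge\tfrac12-o(1)\qquad(n\to\infty).$$
*This holds even if the law of $X$ is known.*

### 4.2 Relationship to Independent Components Analysis

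Comon (1994) showed that pairwise independence of the *rotated* variables suffices when the original ones are mutually independent and non-Gaussian. Here the original variables are also only $t$-wise independent.

The closest work is that of Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025), who identify the rotation from the zeros of a single moment or cumulant tensor. The second paper proves identification for *sufficiently general* pairwise mean independent factors. Its fourth-order criterion requires distinct kurtoses. It also gives non-Gaussian laws that are not identified under mean independence, such as spherical laws. Those examples are not pairwise independent in both bases. Our examples are necessarily not generic, but they are exactly $t$-wise independent in both bases and have prescribed marginals.

Several tools are borrowed. Limited independence from random affine maps goes back to Joffe (1974). The fixed vectors of $H$ come from the construction of McFarland (1973). Duality for marginal problems follows Strassen (1965). Lemma C.1 is a version of the Darmois–Skitovich differencing argument. Describing invariants by weight enumerators is the method of Runge (1996) and Nebe, Rains and Sloane (2001).

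## 5. Discussion

A fourth moment identifies the rotation through the independence of quadruples of factors. Sparsity and perfect independence in every plot of two or three factors cannot replace that assumption. Near the Gaussian, a first non-Gaussian moment of order $m\ge4$ needs independence of order exactly $\lceil(m+3)/2\rceil$.

The constant $\eta$ in Theorem 2.2 comes from a compactness argument, and the dimension in Theorem 3.1 is not optimized. For $t\ge4$, we do not know whether the converse extends to all smooth light-tailed laws with the required moments.

## Appendix A. The matrix $H$ and the proof of Proposition 1.1

Let $\omega(v,w)=Q(v+w)+Q(v)+Q(w)$, a nondegenerate symmetric bilinear form. Then $H=DH_0D$, where $D=\operatorname{diag}((-1)^{Q(v)})$ and $(H_0)_{vw}=(-1)^{\omega(v,w)}/q$. In particular, $H^2=I$.

Call each set $\{(a,b):a\in\mathbb F_2^r\}$ a *block*. Since $\sum_a(-1)^{(a+a')\cdot(b+b')}=q\,1\{b=b'\}$, the matrix $H$ fixes every vector that is constant on blocks. In particular, $H\mathbf 1=\mathbf 1$.

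Let $\mathcal G_0$ be the group of signed permutations
$$(\Pi z)(v)=(-1)^{\lambda(v)}z(gv+u),$$
where $\lambda:E\to\mathbb F_2$ is affine, $g$ is linear and invertible, and $u\in E$. Conjugation by $H_0$ exchanges translation by $u$ with multiplication by $(-1)^{\omega(u,\cdot)}$. It also sends linear substitutions to linear substitutions. So $H_0$ normalizes $\mathcal G_0$, and $H$ normalizes $\mathcal G=D\mathcal G_0D$.

The *$j$-marginal* of a measure on $\mathbb R^k$ is its image under sampling $j$ entries uniformly without replacement.

**Lemma A.1.** *Let $\mu$ be symmetric and $Hz\stackrel d=z$. Suppose that the 3-marginal of $z$ becomes $\mu^{\otimes3}$ once independent uniform signs are attached. If $\Pi$ is uniform on $\mathcal G$ and independent of $z$, then $X=\Pi z$ is three-wise independent with marginals $\mu$, and $HX\stackrel d=X$.*

*Proof.* Any three distinct points of $E$ are affinely independent. So their images under $v\mapsto gv+u$ form a uniform triple of distinct points, and the three values of $\lambda$ are independent and uniform. Finally, $HX=(H\Pi H)(Hz)$, and $H\Pi H$ is uniform on $\mathcal G$. ∎

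*Proof of Proposition 1.1.* Choose $h:\mathbb F_2^r\to[0,\infty)$ whose value at a uniform point, with a uniform sign, has law $\mu$. Let $\Lambda:E\to\mathbb F_2^r$ be a uniform affine map. The entries $h(\Lambda v)$ are three-wise independent. Every fibre of $\Lambda$ has size divisible by $q$. So the entries can be rearranged into a vector $z$ that is constant on blocks, without changing the 3-marginal. Then $Hz=z$, and Lemma A.1 applies. ∎

## Appendix B. Proofs of Theorem 2.1 and Corollary 4.1

*Proof of Theorem 2.1.* Let $X'=RX$. Suppose that $\kappa=\kappa_m(X_i)\ne0$, where $3\le m\le2t-3$. Fix $a$, and put $x=R_{ai}$ and $\kappa'=\kappa_m(X'_a)$.

Let $p+p'=m$ with $1\le p,p'\le t-1$. Consider the joint cumulant of $p$ copies of $X_i$ and $p'$ copies of $X_a'$. On expanding $X'_a$ in the coordinates of $X$, each term involves at most $t$ of them. So only the term involving $X_i$ alone survives. The same holds on expanding $X_i$ in the coordinates of $X'$. Therefore
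$$x^{p'}\kappa=x^p\kappa'.$$
For $p=\lfloor(m-1)/2\rfloor$, both $(p,p')$ and $(p+1,p'-1)$ are allowed. The two identities give $x^{p'+1}\kappa=x^{p'-1}\kappa$, so $x\in\{0,\pm1\}$. Thus at least $k-1$ columns of $R$ are signed coordinate vectors, and orthogonality determines the last. ∎

*Proof of Corollary 4.1.* We have $ZB_0Y^T=(ZH)(HB_0)Y^T$ and $ZH\stackrel d=Z$. So the two models can be coupled to have the same $A$, with factors $Z$ and $ZH$. For every $P\in\mathcal P(k)$, almost surely,
$$\|Z(H-P)\|_{2\to\infty}^2\ge n^{-1}\|Z(H-P)\|_F^2\to\|H-P\|_F^2\ge2k-2\sqrt k>k.$$
By the triangle inequality, with probability $1-o(1)$ the error is at least $\sqrt k/2$ in one of the two models. ∎

## Appendix C. Proof of Theorem 2.2

In this appendix, $\|\cdot\|_1$ is the norm of $L^1(\gamma^{\otimes k})$. Let $\mathcal J$ be the space of sums of integrable functions of at most $t$ coordinates, and let
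$$\mathcal N=\{F\in\mathcal J:F+F\circ H=0\}.$$
The first two lemmas describe $\mathcal N$. The third shows that it is the only obstruction.

**Lemma C.1.** *Every $F\in\mathcal N$ is a polynomial of degree at most $2t$ whose monomials each involve at most $t$ variables.*

*Proof.* Let $\partial'_w=\sum_vH_{wv}\partial_v$. As a distribution, $F$ is annihilated by any product of $t+1$ distinct $\partial_v$, and by any product of $t+1$ distinct $\partial'_w$. It suffices to show that $\partial^\alpha F=0$ when $|\alpha|=2t+1$.

We use downward induction on the size of the support $S$ of $\alpha$. The case $|S|>t$ is immediate. Otherwise write $\partial^\alpha=\partial^\beta\prod_{v\in S}\partial_v$, where $t+1\le|\beta|\le2t$.

The truncated operators $\sum_{v\in S}H_{wv}\partial_v$ span the $\partial_v$ with $v\in S$. Up to sign, each depends only on $(\omega(w,v))_{v\in S}$, so each arises from at least $k/2^t\ge2t$ indices $w$. Hence $\partial^\beta$ is a linear combination of products of $|\beta|$ truncated operators with distinct indices.

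Replace these by the full operators $\partial'_w$. The resulting operator annihilates $F$. After multiplication by $\prod_{v\in S}\partial_v$, it differs from $\partial^\alpha$ by terms with strictly larger support, which annihilate $F$ by induction. ∎

**Lemma C.2.** *Let $F$ be a homogeneous polynomial of degree $m\in\{2t-2,2t-1,2t\}$. If $F$ and $F\circ H$ have order at most $t$, then $\sum_vF(e_v)=\sum_vF(He_v)$.*

*Proof.* If $m=2t-1$, multiply $F$ by $\sum_vz_v$. Since $H\mathbf1=\mathbf1$, this changes neither sum, and it raises each order by at most one. So we may assume that $m\le2t$ is even and that both orders are at most $m/2+1$.

For even $m$, the sum $\sum_vF(e_v)$ is unchanged when $F$ is composed with a signed permutation. We may therefore replace $H$ by $H_0$ and average $F$ over $\mathcal G_0$. We show that then $F\circ H_0=F$.

*Invariants.* To a tuple $(v_1,\dots,v_m)\in E^m$, attach the code in $\mathbb F_2^m$ spanned by $\mathbf 1$ and the rows of the matrix $[v_1\cdots v_m]$. Two tuples are affinely equivalent exactly when their codes agree. The monomial $\prod_lz_{v_l}$ is unaffected by the signs in $\mathcal G_0$ exactly when its code has only even words.

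So the invariants are spanned by the sums $M_{\mathcal C}$ of the monomials of all tuples with code $\mathcal C$, where $\mathbf1\in\mathcal C\cap\mathcal C^\perp$. Every such code occurs, because $m\le2r$. Codes that differ by a permutation of positions give the same sum, and inequivalent codes share no monomials.

Call two positions *tied* in $\mathcal C$ if all words agree there. Let $c(\mathcal C)$ be the number of classes of tied positions. Each monomial of $M_{\mathcal C}$ has $c(\mathcal C)$ variables, and passing to a subcode cannot increase $c$. Define
$$W_{\mathcal C}=|\mathcal C|^{-r}\sum_{\mathbf 1\in\mathcal D\subseteq\mathcal C}M_{\mathcal D},$$
which sums over all tuples whose rows lie in $\mathcal C$.

By triangularity, the $W_{\mathcal C}$ for inequivalent codes form a basis of the invariants. Those with $c(\mathcal C)\le m/2+1$ span the invariants of order at most $m/2+1$. Summing characters over each of the $2r$ rows gives the MacWilliams identity $W_{\mathcal C}\circ H_0=W_{\mathcal C^\perp}$. Hence $F$ involves only codes with
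$$c(\mathcal C)\le m/2+1,\qquad c(\mathcal C^\perp)\le m/2+1.\tag{1}$$

*Each such code is equivalent to its dual.* Two positions are tied in one code exactly when they support a word of weight two in the other. If a word of weight two lies in both codes, then $\{00,11\}$ is a direct summand of both. Deleting it preserves (1).

After all such deletions, either nothing remains or $m\ge4$. In the latter case, orthogonality makes the nonsingleton classes of $\mathcal C$ disjoint from those of $\mathcal C^\perp$. Let there be $\alpha$ and $\alpha'$ of them, and let $w$ positions lie in none. Then
$$c(\mathcal C)+c(\mathcal C^\perp)=m+\alpha+\alpha'+w.$$
By (1), $\alpha,\alpha'\ge1$. It follows that $\alpha=\alpha'=1$, that $w=0$, and that the two classes $U$ and $U'$ both have size $m/2$.

Now $\mathcal C$ is constant on $U$ and contains every even word supported on $U'$. So it is determined by the subspace of $\mathbb F_2^2$ formed by the pairs (value on $U$, parity on $U'$). Likewise, $\mathcal C^\perp$ is determined by the pairs (value on $U'$, parity on $U$).

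These two subspaces are orthogonal complements for the alternating form on $\mathbb F_2^2$. Both are nonzero, because both codes contain $\mathbf1$. So they are the same line, and exchanging $U$ with $U'$ maps $\mathcal C$ to $\mathcal C^\perp$. ∎

**Lemma C.3.** *There is a $K=K(t,k)$ such that $\operatorname{dist}(F,\mathcal N)\le K\|F+F\circ H\|_1$ for all $F\in\mathcal J$.*

*Proof.* Otherwise there are $F_n\in\mathcal J$ with $\operatorname{dist}(F_n,\mathcal N)=1$, $\|F_n\|_1\le2$ and $\|F_n+F_n\circ H\|_1\to0$.

The Hoeffding (1948) projection $\mathsf P$ onto $\mathcal J$ is a finite linear combination of the operators $\mathbb E(\cdot\mid z_S)$ with $|S|\le t$. So it is bounded on $L^1$, and $F_n=\sum_{|T|\le t}F_{n,T}(z_T)$ with terms bounded in $L^1$. Put $G_n=-\mathsf P(F_n\circ H)$. Then $\|F_n-G_n\|_1\to0$.

Write $G_n=\sum_{|S|\le t}G_{n,S}(z_S)$. Each $G_{n,S}(x)$ is a fixed linear combination of the functions
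$$\frac1{\gamma^{\otimes S}(x)}\int F_{n,T}(y)\,p(x\mid y)\,\gamma^{\otimes T}(y)\,dy,$$
where $p$ is the density of $z_S$ given $(Hz)_T$. This Gaussian density has covariance at least $(1-t^2/k)I$, so it is bounded with bounded gradient.

By the Arzelà–Ascoli theorem, along a subsequence each $G_{n,S}$ converges locally uniformly to some $G_S$. By Fatou's lemma, $G=\sum_SG_S$ lies in $\mathcal J$. Taking limits in measure gives $G\in\mathcal N$.

It remains to show that $\Delta_n=G_n-G$ carries no mass to infinity. Let $\Gamma$ be the set of $z$ with $\|z_{S^c}\|_2<\|z\|_2/10$ for some $|S|\le t$. For $z\in\Gamma$, any $t$ coordinates of $Hz$ have norm at most $(t/\sqrt k+0.1)\|z\|_2\le0.6\|z\|_2$. So $\Gamma$ and $H\Gamma$ are disjoint.

Each $G_{n,S}-G_S$ is bounded in $L^1$ and tends to zero locally uniformly. Also, $\mathbb P(z\notin\Gamma\mid z_S=x)\to0$ as $\|x\|\to\infty$. Hence $\|\Delta_n1_{\Gamma^c}\|_1\to0$, and
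$$\|\Delta_n1_\Gamma\|_1\le\|\Delta_n+\Delta_n\circ H\|_1+\|\Delta_n1_{H\Gamma}\|_1\to0 .$$
So $F_n\to G\in\mathcal N$, a contradiction. ∎

*Proof of Theorem 2.2.* Define $\mathcal L(F)=\int F\,d\mu^{\otimes k}-\int F\,d\gamma^{\otimes k}$ on $\mathcal J$. We first show that $\mathcal L$ vanishes on $\mathcal N$.

Let $F\in\mathcal N$, and let $\widetilde F_m$ be the homogeneous parts of $\widetilde F=F*\gamma^{\otimes k}$. By Lemma C.1, they lie in $\mathcal N$ and vanish for $m>2t$. The moment–cumulant formula gives
$$\int F\,d\mu^{\otimes k}=\Big[\exp\Big(\sum_{m\ge3}\frac{\kappa_m}{m!}\sum_v\partial_v^m\Big)\widetilde F\Big](0).$$
The cumulants of orders $3,\dots,2t-3$ vanish, and $2(2t-2)>2t$. Therefore
$$\mathcal L(F)=\sum_{m=2t-2}^{2t}\kappa_m\sum_v\widetilde F_m(e_v).$$
By Lemma C.2, each inner sum equals its own negative. So $\mathcal L(F)=0$.

The norm of $\mathcal L$ is at most $(1+\eta)^k-1$. For small $\eta$, Lemma C.3 thus gives $|2\mathcal L(F)|\le\|F+F\circ H\|_1$ on $\mathcal J$. By the Hahn–Banach theorem, there is a function $u$ with $|u|\le1$ and
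$$\int u\,(F+F\circ H)\,d\gamma^{\otimes k}=2\mathcal L(F)\qquad(F\in\mathcal J).$$
The density $(1+\frac12u+\frac12u\circ H)\gamma^{\otimes k}$ is nonnegative and $H$-invariant. It integrates every member of $\mathcal J$, including the constants, as $\mu^{\otimes k}$ does. ∎

## Appendix D. Proof of Theorem 3.1

Clearly 3 implies 1.

To see that 1 implies 2, let $X$ and $X'=RX$ be three-wise independent, where some row $a$ of $R$ has nonzero entries in columns $i\ne j$. Given any one coordinate of either vector, the others are all bounded by $\sqrt{2k}$ with probability at least $1/2$. This follows from Chebyshev's inequality and a union bound. So for some $c\in(0,1)$ and all large $x$,
$$\tau(x)\le2\,\mathbb P(|X'_a|>cx)\le4\,\mathbb P(|X_i|>c^2x,\ |X_j|>c^2x)=4\tau(c^2x)^2.$$
Applying this twice gives $\tau(x)\le64\,\tau(c^4x)^4\le\tau(c^4x)^2$ for large $x$.

The rest of this appendix proves that 2 implies 3. We build a very accurate approximate solution and then make it exact by duality.

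### D.1 Preliminaries

Iterating condition 2 shows that $\tau$ decays faster than every power. For large $x$ and any $y>0$, monotonicity and Chebyshev's inequality give $\tau(x)\le2yf(x)+y^{-2}$. Taking $y=f(x)^{-1/3}$ yields $\tau(x)\le f(x)^{1/2}$. So with $\Lambda=c^{-4}$ and $x$ large,
$$\tau(\Lambda x)\le\tau(x)^{16}\le f(x)^6,\qquad f(x)=\min_{|y|\le x}f(y).\tag2$$

Set $\delta=k^{-7}$ and $L=300$. Constants, written $K$ or $O(\cdot)$, depend only on $f$. Everything through Step 2 of Section D.4 holds for both choices
$$(\varepsilon,M)=(q^{-1/20},\,q^{1/40})\quad\text{and}\quad(\varepsilon,M)=(\tfrac12q^{-1/20},\,2q^{1/40}).\tag3$$

**Lemma D.1.** *There is a probability density $g$ on $[-M,M]$, equal there to $(1+o(1))f$ uniformly, and a function $\rho:\mathbb R\to[0,1]$ vanishing on $[1-M,M-1]$, such that*
$$g*\gamma_\varepsilon=(1-\rho)f+O(\delta)f,\qquad g*\gamma_s\le Kf\quad(0<s\le4\varepsilon).$$

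*Proof.* If $\min(|x|,|y|)\le M+1$ and $d=|x-y|$, Assumption 1 gives
$$|f^{(j)}(y)|\le KM^j(1+d)^je^{K(Md+d^2)}f(x)\qquad(j\le2L).\tag4$$
Since $M\varepsilon\to0$, the factor depending on $d$ has bounded integral against $\gamma_s$ for $s\le4\varepsilon$. The contribution of $d\ge1$ is smaller than every power of $1/k$.

Let $\tilde g=\sum_{j<L}(-\varepsilon^2/2)^jf^{(2j)}/j!$, which equals $(1+o(1))f$ on $[-M-2,M+2]$. Differentiating in $\varepsilon^2$ and using the heat equation gives
$$\tilde g*\gamma_\varepsilon-f=\int_0^{\varepsilon^2}\frac{(-u/2)^{L-1}}{2(L-1)!}\,f^{(2L)}*\gamma_{\sqrt u}\;du .$$
By (4), this is $O((\varepsilon M)^{2L})f=O(\delta)f$ for $|x|\le M+1$.

Let $g_0=\tilde g1_{[-M,M]}$. Discarding the contribution of $d\ge1$ shows that $g_0*\gamma_\varepsilon\le(1+O(\delta))f$ everywhere, and that $g_0*\gamma_\varepsilon=(1+O(\delta))f$ for $|x|\le M-1$. In particular, $\int g_0=1+O(\delta)$. Take $g=g_0/\int g_0$ and
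$$\rho=(1-g*\gamma_\varepsilon/f)_+\,1\{|x|>M-1\}.$$
The bound on $g*\gamma_s$ follows from (4). ∎

### D.2 Imitating a sample by a fixed vector of $H$

Divide $[-M,M]$ into an odd number of intervals of equal length $\ell\asymp\varepsilon^2$. Give each a local coordinate ranging over $[-1,1]$. Let $\xi_1,\dots,\xi_k$ be independent with density $g$. Let $N_I$ be the number of points in interval $I$, and let $\lambda_I$ be the empirical law of their local coordinates. Call $\xi$ *good* if both of the following hold:

- The central interval contains at least $f(0)k\ell/2$ points.
- Whenever $N_I\ge q$, the least eigenvalue of $(\int y^{i+j}d\lambda_I)_{0\le i,j<L}$ is at least half its value for the uniform law.

Since $M\ell\to0$, the density $g$ is constant on each interval up to a factor $1+o(1)$. By Hoeffding's inequality, $\xi$ is good with probability $1-O(\delta)$, even conditionally on any six of its entries.

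**Lemma D.2.** *For good $\xi$ there is a vector $z=z(\xi)$, measurable in $\xi$, with $Hz=z$. Its entries can be listed so that $|z_i-\xi_i|\le2\ell$ and*
$$\sum_{i:\xi_i\in I}z_i^j=\sum_{i:\xi_i\in I}\xi_i^j\qquad\text{for every }I\text{ and every }j\le L.$$

*Proof.* *Points copied exactly.* Set aside all points in intervals with $N_I<q\log k$. From each other interval, set aside $N_I\bmod q$ points. The number set aside is $O(q^{9/8}\log k)$, and it is a multiple of $q$.

Let $q'$ be a power of two in $[q^{3/4},2q^{3/4})$, and put $\theta=q'/q$. Splitting the binary coordinates gives $E=E''\times E'$ and $H=H''\otimes H'$, where $|E'|=q'^2$ and $H''$ has entries $\pm\theta$. The set $S=\{0\}\times E'$ meets exactly $q'$ blocks, which we call *reserved*.

List the set-aside points, padded with zeros, in a vector $p\in\mathbb R^{E'}$. In a uniformly random order, each $(H'p)_v$ has mean at most $M$ in absolute value. Hoeffding's (1963) inequality for sampling without replacement and a union bound give an order with $\|H'p\|_\infty=O(M\log k)$. Put
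$$u=(I+\theta H')^{-1}p=\frac{p-\theta H'p}{1-\theta^2},\qquad w=(I+H)(e_0\otimes u).$$
Then $Hw=w$ and $w_S=p$. Off $S$, the entries of $w$ are $O(\theta M\log k)=o(\ell)$.

*The remaining points.* The reserved blocks have $qq'=o(k\ell)$ entries. Those that do not carry a set-aside point are $o(\ell)$. Match them with points of the central interval.

Each interval now has a multiple of $q$ unmatched points. Sort them and cut them into consecutive groups of $q$. Assign the resulting $q-q'$ groups to the unreserved blocks.

Let $z$ be $w$ plus a vector that is constant on blocks and zero on the reserved ones, so that $Hz=z$. Suppose a block's group lies in $I$ and has least local coordinate $y$. Give that block the value whose local coordinate is $y+\pi_a(y)$. Here $\pi_a(y)=\sum_{i<L}a_iy^i$, and $a\in\mathbb R^L$ depends only on $I$.

In local coordinates and divided by $N_I$, the required equations for $I$ read $\Phi(a)=0$ for a polynomial map $\Phi$. Its coefficients are within $o(1)$ of those of
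$$a\mapsto\Big(\int\big[(y+\pi_a(y))^j-y^j\big]\,d\lambda_I\Big)_{1\le j\le L}.$$
Indeed, replacing each point by its group minimum moves the points by at most $2q=o(N_I)$ in total. Only $o(N_I)$ points are ungrouped, and $w$ is $o(1)$ in local units off $S$.

The displayed map has bounded coefficients and vanishes at zero. Its linear part $J$ has bounded inverse, because $\xi$ is good. So $a\mapsto a-J^{-1}\Phi(a)$ is a contraction of a small fixed ball, on which $|\pi_a|\le1$ throughout $[-1,1]$. Its fixed point solves the equations and is measurable in $\xi$. ∎

### D.3 The approximate solution

Let $W$ be standard Gaussian in $\mathbb R^k$. For a fixed vector $z$ and $j\le6$, let $m_{z,s}$ be the density of the $j$-marginal of $z+sW$. For good $\xi$ and $z=z(\xi)$,
$$|m_{z,\varepsilon}-m_{\xi,\varepsilon}|\le K\delta\,m_{\xi,2\varepsilon}.\tag5$$

To prove this, group the tuples $(i_1,\dots,i_j)$ by the intervals containing the $\xi_{i_l}$. Expand $\prod_l\gamma_\varepsilon(x_l-u_l)$ in $u$ to degree $L$ about the centers of those intervals. By inclusion–exclusion, the sum of the Taylor polynomial over distinct indices depends only on the power sums in Lemma D.2. So it is the same for $z$ and $\xi$. Each remainder is at most $K(\ell/\varepsilon)^{L+1}\prod_l\gamma_{2\varepsilon}(x_l-\xi_{i_l})$, and $(\ell/\varepsilon)^{L+1}=O(\delta)$.

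Let $P_1$ be the law of $z(\xi)+\varepsilon W$, restricted to good $\xi$. It is $H$-invariant. Since $\mathbb E\,m_{\xi,s}=(g*\gamma_s)^{\otimes j}$, Lemma D.1 and (5) show that its $j$-marginal is
$$((1-\rho)f)^{\otimes j}+O(\delta)f^{\otimes j}.$$
The missing tails are supplied by
$$P_2(dz)=\Big(1-\prod_v(1-\rho(z_v))\Big)\,1\{\Lambda\|Hz\|_\infty\le\|z\|_\infty\}\,\mu^{\otimes k}(dz).$$

**Lemma D.3.** *For $j\le6$, the $j$-marginal of $P=P_1+P_2$ is $(1+O(\delta))f^{\otimes j}$. Under $P_2$, the 3-marginal of $Hz$ is $O(\delta)f^{\otimes3}$.*

*Proof.* Under $\mu^{\otimes k}$, condition $j$ given coordinates to equal $x$. Let $z'$ be $z$ with these coordinates set to zero. By the Marcinkiewicz–Zygmund inequality, every moment of $(Hz')_v$ is bounded uniformly in $k$. So with probability $1-O(\delta)$,
$$\|z'\|_\infty\le M-1,\qquad\|Hz'\|_\infty\le(M-1)/(2\Lambda).$$
On this event, the first factor in $P_2$ is $1-\prod_{l\le j}(1-\rho(x_l))$. If it is nonzero, then $\|x\|_\infty>M-1$. The indicator then equals one, since $\|Hz\|_\infty\le6\|x\|_\infty/q+\|Hz'\|_\infty$. So $P_2$ has $j$-marginal $f^{\otimes j}-((1-\rho)f)^{\otimes j}+O(\delta)f^{\otimes j}$, which proves the first claim.

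Next fix a triple $T$ and a coordinate $v$. The rows $T$ of $H$ remain independent after column $v$ is deleted. So they have a nonzero $3\times3$ minor avoiding $v$, and its absolute value is at least $q^{-3}$. Hence under $\mu^{\otimes k}$, the density of $(Hz)_T$ given $z_v$ is at most $Kq^3$.

Under $P_2$, $(Hz)_T=y$ forces some $|z_v|$ to be at least $b=\max(M-1,\Lambda\|y\|_\infty)$. By (2), the density at $y$ is at most
$$Kkq^3\tau(b)\le Kkq^3\,\tau(M-1)^{1/2}f(b/\Lambda)^3=O(\delta)f^{\otimes3}(y).\qquad∎$$

### D.4 From approximate to exact

By Lemma A.1, it suffices to show that $\mu^{\otimes3}$ is the 3-marginal of an $H$-invariant law. Such marginals form a convex set. This set is weakly closed, because tightness of the marginals implies tightness of the laws.

Suppose that $\mu^{\otimes3}$ lies outside it. Separation gives a bounded, continuous, permutation-symmetric $\phi$ on $\mathbb R^3$ with
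$$\int\phi\,d\mu^{\otimes3}<0,\qquad\int|\phi|\,d\mu^{\otimes3}=1,\qquad\Psi(z):=U_\phi(z)+U_\phi(Hz)\ge0\ \text{ for all }z.$$
Here $U_\phi(z)$ is the average of $\phi$ over triples of distinct coordinates of $z$.

For any law $\nu$, any bounded symmetric $\chi$, and $z\sim\nu^{\otimes k}$, we have
$$\int|\chi|\,d\nu^{\otimes3}\le Kk^3\,\mathbb E\big|\mathbb E(U_\chi(z)\mid z_1,z_2,z_3)\big|.\tag6$$
Indeed, a Hoeffding component of $\chi$ in $j$ variables is $\binom kj/\binom3j$ times the corresponding component of $U_\chi$. The latter is a signed sum of $2^j$ conditional expectations of $\mathbb E(U_\chi\mid z_1,z_2,z_3)$.

*Step 1: $\Psi$ is small.* By the invariance of $P_1$ and Lemma D.3,
$$\tfrac12\int\Psi\,dP_1+\int\Psi\,dP_2=\int U_\phi\,dP+\int U_\phi(Hz)\,dP_2=\int\phi\,d\mu^{\otimes3}+O(\delta).$$
Since $\Psi\ge0$, this gives $\int\Psi\,dP=O(\delta)$.

*Step 2: the smoothed $\phi$ is small.* Let $\phi_\varepsilon=\phi*\gamma_\varepsilon^{\otimes3}$. For good $\xi$,
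$$2U_{\phi_\varepsilon}(z(\xi))=\mathbb E\big[\Psi(z(\xi)+\varepsilon W)\mid\xi\big]\ge0,$$
and its expectation over good $\xi$ is $O(\delta)$. By (5), replacing $z(\xi)$ with $\xi$ costs $O(\delta)$ in $L^1$. Samples that are not good contribute $O(\delta)$ to $\mathbb E|U_{\phi_\varepsilon}(\xi)|$, by the conditional probability bound in Section D.2. Thus $\mathbb E|U_{\phi_\varepsilon}(\xi)|=O(\delta)$, and (6) gives
$$\int|\phi_\varepsilon|\,g^{\otimes3}=O(k^3\delta).\tag7$$

*Step 3: a change of weight.* From now on, use the first choice in (3), and write $g_2$ for the density belonging to the second. On $[-2M,2M]$ we have $g*\gamma_{2\varepsilon}\le Kg_2$. Elsewhere, $g*\gamma_{2\varepsilon}\le\delta\,g*\gamma_{3\varepsilon}$. So
$$(g*\gamma_{2\varepsilon})^{\otimes3}\le Kg_2^{\otimes3}+K\delta\,(g*\gamma_{3\varepsilon})^{\otimes3}.$$
Apply (7) for the second choice, and use $g*\gamma_{3\varepsilon}*\gamma_{\varepsilon/2}\le Kf$. This gives
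$$\int|\phi_{\varepsilon/2}|\,(g*\gamma_{2\varepsilon})^{\otimes3}=O(k^3\delta).\tag8$$

*Step 4: $\phi$ itself is small.* Let $\psi$ be the sign of $\mathbb E_{\mu^{\otimes k}}(U_\phi\mid z_1,z_2,z_3)$. The product $U_\psi U_\phi$ averages functions of at most six coordinates, each bounded by $|\phi|$ evaluated at three of them. So by (6) and Lemma D.3,
$$\frac1{Kk^3}\le\int U_\psi U_\phi\,d\mu^{\otimes k}=\int U_\psi U_\phi\,dP+O(\delta).$$
Substitute $U_\phi(z)=\Psi(z)-U_\phi(Hz)$. Step 1 and the second part of Lemma D.3 give
$$\frac1{Kk^3}\le\Big|\int U_\psi(z)\,U_\phi(Hz)\,dP_1\Big|+O(\delta).\tag9$$

Fix a good $\xi$, the vector $z=z(\xi)$, and triples $S,T$. Given $W_S$, the covariance of $(HW)_T$ is at least $(1-9/k)I\succeq I/4$. So we may write $(HW)_T=G+G'/2$, where $G\sim N(0,\frac34I)$ and $G'$ is standard Gaussian and independent of $(G,W_S)$. Since $Hz=z$,
$$\big|\mathbb E\,\psi(z_S+\varepsilon W_S)\,\phi(z_T+\varepsilon(HW)_T)\big|\le\mathbb E\,|\phi_{\varepsilon/2}(z_T+\varepsilon G)|.$$
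Averaged over $T$, the density of $z_T+\varepsilon G$ is at most $Km_{\xi,2\varepsilon}$, because $|z_i-\xi_i|\le2\ell\le\varepsilon$. Averaging over $S$ and $\xi$ and using (8), the integral in (9) is $O(k^3\delta)$.

Therefore $1=O(k^6\delta)=O(1/k)$, which is false for large $k$. ∎
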